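# On Exactly Calibrated Robust Bayes Inference for the Independent Non-homogeneous Set-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust pseudo-posterior that is additive in the data can be updated one observation at a time, but its credible sets generally have the wrong coverage, even asymptotically at the model. We show that this defect can be removed entirely for real-valued independent non-homogeneous (INH) observations. Each observation is encoded by adding rare heavy-tailed noise at all dyadic scales at once, and the likelihood of the code serves as the loss. In fixed-design normal regression with unknown variance, the resulting posterior is equivariant and has exact Bayesian and frequentist coverage in finite samples. Its efficiency can be made arbitrarily close to one and, simultaneously, its asymptotic breakdown point arbitrarily close to one half. Its gross-error sensitivities attain, to first order, the lower bounds for arbitrary estimators of the same efficiency. We also prove that no such rule exists for normal vectors with unknown mean and covariance: there, exact calibration and uniformly bounded influence force the worst-case efficiency to be zero.

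## 1 Introduction

A posterior distribution is used for its probability statements, and a robust substitute should be judged by them too. We study this issue for INH data. Let $X_1,\dots,X_n$ be independent, with $X_i$ modelled by a Lebesgue density $f_{i,\theta}$. The parameter $\theta$ is shared by all observations and ranges over an open set $\Theta\subseteq\mathbb R^d$. The main example is the fixed-design regression $X_i\sim N(z_i^T\beta,\sigma^2)$ with $\theta=(\beta,\sigma)$.

Since one outlier can ruin the ordinary posterior, it is often replaced by
$$\pi_n(d\theta)\propto\exp\Big\{-\sum_{i=1}^n\ell_i(\theta)\Big\}\pi(d\theta),\tag{1}$$
where $\pi$ is the prior and the loss $\ell_i$ depends on the data only through $X_i$ [2–4]. We also let $\ell_i$ depend on an independent auxiliary variable of known law, and call (1) an *additive rule*. Such a rule absorbs a new observation without revisiting the old ones.

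Majumder, Basu and Ghosh [1] developed the INH theory of one such rule, the $R^{(\alpha)}$-posterior based on the density power divergence. They studied its asymptotic normality, its influence functions, and its breakdown point for location when the scale is fixed. Their results also expose a defect. The posterior covariance is approximately $\Psi^{-1}/n$, where $\Psi$ is the expected Hessian of the loss. The sampling covariance of the posterior mean is approximately $\Psi^{-1}\Omega\Psi^{-1}/n$, where $\Omega$ is the covariance of the gradient. Credible sets therefore miss their nominal level even on clean data.

In the spirit of Monahan and Boos [5], we call a rule *exactly calibrated* if the following holds for every proper prior and every $n$:

> When $\theta$ is drawn from the prior and the data from the model, the conditional law of $\theta$ given the reported distribution $\pi_n$ is $\pi_n$.

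The related question of when a loss-based posterior represents beliefs is discussed in [6].

Each existing remedy gives something up.

- Tuning a learning rate [7, 8] is approximate, and a scalar cannot in general reconcile two matrices.
- Sandwich and curvature adjustments [9, 10] are asymptotic and are not additive.
- Conditioning on a robust statistic of the whole sample [11, 12] is exact but is not additive.
- Heavy-tailed likelihoods [13] are additive and robust, but are calibrated under a different model.

We ask whether additivity, robustness and exact calibration can hold together. If $\sigma$ is known, this is easy: add heavy-tailed noise of scale $\sigma$ and use the convolved likelihood. On a compact parameter set, censoring also works. Both devices need a unit of measurement, and neither gives guarantees uniform in an unknown scale. Indeed, the only real-valued noise whose law is invariant under a change of units is zero.

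In this paper we remove that obstacle by adding noise at all scales and recording residues of the result. The construction has one tuning constant $\eta>0$ and does not depend on the model. In normal regression with $p$ coefficients and unknown variance, it gives an additive rule with these properties:

1. It is exactly calibrated. Under the invariant prior, its equivariant credible sets are also exact confidence sets.
2. Its efficiency is $1-O(\eta^4\log^2(1/\eta))$.
3. Its standardized influence is bounded uniformly in $(\beta,\sigma)$, and the bound is optimal to first order as $\eta\to0$.
4. For designs in general position, its finite-sample breakdown point under contamination of the responses is at least $\frac12-6\eta-(2p+1)/n$.

To our knowledge, no earlier additive rule combines exact calibration with either of the last two properties. We then show that for normal vectors with unknown mean and covariance, exact calibration, uniformly bounded influence and positive worst-case efficiency are incompatible.

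Some ingredients have precedents. Local privacy connects noise injection with robustness [14], and randomized residues at dyadic scales are used for private Gaussian estimation in [15]. Our likelihood is an integral against a doubling measure, and multiscale constructions of such measures go back to [16]. The impossibility proof adapts Kaufman's Fourier proof of Marstrand's projection theorem [17]. Related doubling conditions over rectangles appear in [18].

Section 2 constructs the posterior and establishes its calibration. Section 3 treats efficiency and asymptotic normality. Sections 4 and 5 treat local and global robustness. Section 6 gives the impossibility result, and Section 7 concludes. The proofs are in the Appendix.

## 2 The Encoded Posterior and Its Exact Calibration

Throughout, $\phi$ is the standard normal density, $B(\mu,r)=[\mu-r,\mu+r]$, and $C$ denotes absolute constants. Fix $0<\eta\le\eta_0$, where $\eta_0\le1/20$ is a sufficiently small absolute constant, and put $\delta=\eta^4$. Define a probability function on the integers by
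$$w(j)=\delta|j|^{-2-\eta}\quad(j\ne0),\qquad w(0)=1-\sum_{j\ne0}w(j).$$

To encode $x\in\mathbb R$, draw $U$ uniformly from $[0,1)$ and form the set of moduli $\mathcal M=\{2^{U+k}:k\in\mathbb Z\}$. Draw independent integers $N_s\sim w$ for $s\in\mathcal M$. For $m\in\mathcal M$, put
$$W_m=\sum_{s\in\mathcal M,\ s<m}sN_s,\qquad Y^{(m)}=(x+W_m)\bmod m .$$
The series converges absolutely almost surely. The *code* of $x$ is $Y=(\mathcal M,(Y^{(m)})_{m\in\mathcal M})$. The noise variables $N_s$ are discarded.

An affine map $g(x)=a+bx$ with $b>0$ acts on codes. It replaces each modulus $m$ by $bm$ and the corresponding residue by $(a+bY^{(m)})\bmod bm$. Since $b\mathcal M$ has the same law as $\mathcal M$, the code of $g(x)$ has the same law as $gY$.

**Theorem 2.1.** *There are a set $\mathcal Y$ of codes and nonzero Radon measures $\nu_y$ on $\mathbb R$, $y\in\mathcal Y$, with the following properties.*

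*(a) The set $\mathcal Y$ is invariant under increasing affine maps $g$, and $\nu_{gy}$ is proportional to the image of $\nu_y$ under $g$. For almost every realization of the noise, the code of every real $x$ belongs to $\mathcal Y$.*

*(b) Let $\Lambda$ be the law of the code of a standard normal variable. If $X$ has density $f$, then its code has density $\int f\,d\nu_y$ with respect to $\Lambda$. The conditional law of $X$ given $Y=y$ is proportional to $f\,d\nu_y$.*

*(c) For every $y\in\mathcal Y$, $\mu\in\mathbb R$ and $0<r\le R$,*
$$\nu_y(B(\mu,R))\le216\,\delta^{-1}(R/r)^{2+\eta}\,\nu_y(B(\mu,r)).\tag{2}$$

Encode $X_1,\dots,X_n$ independently as $Y_1,\dots,Y_n$. The *encoded posterior* is the rule (1) with
$$\ell_i(Y_i,\theta)=-\log\int f_{i,\theta}\,d\nu_{Y_i}.\tag{3}$$
By part (b), it is the conditional law of $\theta$ given the codes. By the tower property, it is therefore exactly calibrated for every INH model with real observations.

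Robustness comes from part (c). Whatever the code, it leaves some weight on every interval, at every location and scale.

**Example 2.1 [Linear regression with unknown error variance].** Let $f_{i,\theta}$ be the $N(z_i^T\beta,\sigma^2)$ density, with $\beta\in\mathbb R^p$. Then $\ell_i=-\log q_{z_i^T\beta,\sigma}(Y_i)$, where
$$q_{\mu,\sigma}(y)=\frac1\sigma\int\phi\Big(\frac{x-\mu}{\sigma}\Big)\nu_y(dx).$$
The maps $x_i\mapsto z_i^Tb+cx_i$, with $b\in\mathbb R^p$ and $c>0$, act on the codes. They act on the parameter by $(\beta,\sigma)\mapsto(b+c\beta,c\sigma)$. We write $Z$ for the design matrix, and say that it is in *general position* if any $p$ of the $z_i$ are linearly independent. □

**Theorem 2.2.** *In Example 2.1, suppose that the design is in general position and $(\frac12-6\eta)n\ge2p+1$. Use the prior $d\beta\,d\sigma/\sigma$. Then the encoded posterior is equivariant and almost surely proper. Every equivariant credible set of posterior probability $1-a$ has frequentist coverage exactly $1-a$ at every $(\beta,\sigma)$.*

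This includes equal-tailed intervals for $\sigma$ and for any linear contrast of $\beta$.

**Remark 2.1.** Randomization is necessary. Consider a non-randomized, affine equivariant loss for one $N(\mu,\sigma^2)$ observation, continuous in the parameter. Call $x$ and $x'$ equivalent if their losses differ by a constant in $\theta$. This relation is invariant under increasing affine maps, so either all points are equivalent or no two distinct points are. In the first case the rule ignores the data. In the second, the loss determines $x$, and exact calibration forces the normal likelihood (see Step 1 of Appendix F).

**Remark 2.2.** If conservative statements suffice, one can average out the noise in Example 2.1. The deterministic loss $\bar\ell_i(x,\theta)=E[\ell_i(Y_i,\theta)\mid X_i=x]$ inherits the gradient bounds of Section 4 and Theorem 5.1(b). Jensen's inequality gives
$$E_\theta\exp\{\bar\ell_i(X_i,\theta)-\bar\ell_i(X_i,\theta')\}\le1 .$$
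For a proper prior and the corresponding posterior $\bar\pi_n$, the ratio $(d\pi/d\bar\pi_n)(\theta)$ is thus a nonnegative supermartingale under $\theta$. By Ville's inequality, the sets $\{d\bar\pi_n/d\pi\ge a\}$ contain the true value for all $n$ with probability at least $1-a$.

## 3 Efficiency and Asymptotic Normality

Let $I_i(\theta)$ be the Fisher information of $X_i$. The information of its code is $J_i(\theta)=E_\theta[\nabla\ell_i\nabla\ell_i^T]$. We use the following assumptions.

**(A1)** Each $f_{i,\theta}(x)$ is positive and continuously differentiable in $\theta$. The matrix $I_i(\theta)$, a centre $\mu_i(\theta)$ and a scale $\sigma_i(\theta)>0$ are continuous in $\theta$.

**(A2)** There is a constant $K$ such that, for all $i$, $\theta$ and $h$ with $h^TI_i(\theta)h\le1$, the standardized density and score
$$g(v)=\sigma_if_{i,\theta}(\mu_i+\sigma_iv),\qquad u(v)=h^T(\nabla_\theta\log f_{i,\theta})(\mu_i+\sigma_iv)$$
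satisfy $g\ge1/K$ on $[-1,1]$ and
$$g(v)(1+|u(v)|^3)\le K(1+|v|)^{-3},\qquad |u'(v)|\le Ke^{K|v|}.$$

These conditions hold for normal, logistic and extreme-value errors with arbitrary smooth location and scale functions. In each case $g$ is fixed and $u$ ranges over a bounded subset of a fixed two-dimensional space. Nonlinear and heteroscedastic regressions are therefore included, with no condition on the design.

In the normal model, write $V=(X-\mu)/\sigma$, $u_1=V$ and $u_2=(V^2-1)/\sqrt2$, and put
$$e_j=E\big(E[u_j\mid Y]^2\big),\qquad j=1,2 .$$
By equivariance, these numbers depend only on $\eta$.

**Theorem 3.1.** *(a) Under (A1)–(A2), for each $\gamma>0$ there is $\eta(K,\gamma)>0$ such that $J_i(\theta)\succeq(1-\gamma)I_i(\theta)$ for all $i$ and $\theta$ whenever $\eta\le\eta(K,\gamma)$.*

*(b) In Example 2.1, the total information is*
$$\mathcal J_n=\sigma^{-2}\operatorname{diag}(e_1Z^TZ,\ 2ne_2),\qquad 1-C\delta\log^2(1/\delta)\le e_j\le1 .$$

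We take $\eta_0$ small enough that $e_j\ge1/2$. In the next result the posterior and sampling covariances coincide.

**Theorem 3.2.** *In Example 2.1, let $\theta_0$ be the true value. Assume $\sup_i|z_i|<\infty$ and $\liminf_n\lambda_{\min}(Z^TZ/n)>0$. Let the prior be proper, with finite mean and a density that is positive and continuous at $\theta_0$. If $\hat\theta_n$ is the mean of the encoded posterior, then*
$$\big\|\pi_n-N(\hat\theta_n,\mathcal J_n^{-1})\big\|_{TV}\xrightarrow{P}0,\qquad \mathcal J_n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{D}N(0,I),$$
*where $\mathcal J_n$ is evaluated at $\theta_0$.*

Thus $e_1$ and $e_2$ are the asymptotic relative efficiencies for $\beta$ and $\sigma$. They already account for the randomization.

## 4 Local Robustness: Influence Functions

As in [1], we contaminate the law of the $i$-th observation. We allow the contamination to specify the code $y\in\mathcal Y$ itself, which covers all contamination of the raw response.

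In Example 2.1, the minimizer of the expected total loss has influence function
$$-\mathcal J_n^{-1}\nabla\ell_i(y,\theta)=\Big(\sigma(Z^TZ)^{-1}z_i\,\psi_1,\ \frac{\sigma}{\sqrt2\,n}\,\psi_2\Big),\qquad \psi_j=\frac{E[u_j\mid Y=y]}{e_j}.$$
The conditional expectation is defined for every $y\in\mathcal Y$ by Theorem 2.1(b). The ordinary posterior has the unbounded functions $u_j$ in place of $\psi_j$.

**Theorem 4.1.** *(a) Under (A1)–(A2), for all $i$, $\theta$, $h$ and $y\in\mathcal Y$,*
$$|h^T\nabla\ell_i(y,\theta)|\le CK^2\delta^{-1}\big(h^TI_i(\theta)h\big)^{1/2}.$$

*(b) In the normal model, let $\Delta=\max_j(e_j^{-1}-1)$. As $\eta\to0$,*
$$\sup_{y,\mu,\sigma}|\psi_1|\le(1+o(1))\sqrt{2\log(1/\Delta)},\qquad \sup_{y,\mu,\sigma}|\psi_2|\le(1+o(1))\sqrt2\,\log(1/\Delta).$$

*(c) Let $\tilde\psi_j$ be any, possibly randomized, influence functions with $E\tilde\psi_ju_j=1$ and $E\tilde\psi_j^2\le1+\Delta$. As $\Delta\to0$,*
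$$\sup|\tilde\psi_1|\ge(1-o(1))\sqrt{2\log(1/\Delta)},\qquad \sup|\tilde\psi_2|\ge(1-o(1))\sqrt2\,\log(1/\Delta).$$

Part (c) is the high-efficiency limit of Hampel's classical trade-off [19]. It imposes neither additivity nor calibration. Part (b) shows that imposing both costs nothing to first order.

## 5 Global Robustness: Breakdown Point with Unknown Scale

For two location-scale pairs, define
$$\rho\big((\mu,\sigma),(\mu_0,\sigma_0)\big)=\log\frac{\max(\sigma,\sigma_0,|\mu-\mu_0|)^2}{\sigma\sigma_0}\ \ge0 .$$
For fixed $(\mu_0,\sigma_0)$, this tends to infinity if the location diverges or the scale tends to $0$ or $\infty$. In Example 2.1, with true value $\theta_0=(\beta_0,\sigma_0)$, put $\rho_i(\theta)=\rho((z_i^T\beta,\sigma),(z_i^T\beta_0,\sigma_0))$.

**Theorem 5.1.** *Consider Example 2.1.*

*(a) Let the design be in general position, use the prior $d\beta\,d\sigma/\sigma$, and let*
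$$0\le k\le(\tfrac12-6\eta)n-2p-1 .$$
*For almost every sample of codes from the model there is a finite $D$ with the following property. If at most $k$ codes are replaced by arbitrary elements of $\mathcal Y$, the encoded posterior is proper and its expectation of $|\beta|+\sigma+1/\sigma$ is at most $D$.*

*(b) For any design, let $X_i$ have law $G_i=(1-\epsilon)N(z_i^T\beta_0,\sigma_0^2)+\epsilon K_i$, with arbitrary $K_i$ and $\epsilon<\frac12-6\eta$. Every minimizer $\theta$ of $\sum_iE_{G_i}\ell_i$ satisfies*
$$\frac1n\sum_{i=1}^n\rho_i(\theta)\le\frac{C\log(1/\eta)}{1-2\epsilon-12\eta}.$$
*If $Z$ has full column rank, minimizers exist and lie in a compact subset of $\Theta$ that does not depend on the $K_i$.*

In part (a), the replacements may depend on the clean data and on the noise. The prior is improper, so the protection comes from the loss. No regression equivariant estimator has asymptotic breakdown point above one half [20]. Part (b) uses the contamination model of [1], now with the scale estimated as well.

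## 6 An Impossibility Result for Vector Observations

A normal vector with diagonal covariance can be encoded one coordinate at a time. With an unrestricted covariance, no construction works.

**Theorem 6.1.** *Let $X\sim N_r(\mu,\Sigma)$, $r\ge2$, with $\theta=(\mu,\Sigma)$ unrestricted. Suppose that an additive rule, possibly randomized, is exactly calibrated for $n=1$. Assume that its loss is continuously differentiable in $\theta$ and always satisfies*
$$|\Sigma^{1/2}\nabla_\mu\ell|\le L .$$
*Then there are $c_L,C_L>0$, depending only on $L$, with the following property. For every $0<\tau\le1/2$ there is a parameter value, with $\Sigma$ of condition number $\tau^{-2}$, at which*
$$\lambda_{\min}\Big(\Sigma^{1/2}E_\theta[\nabla_\mu\ell\,\nabla_\mu\ell^T]\,\Sigma^{1/2}\Big)\le C_L\tau^{c_L}.$$

For the ordinary posterior, the displayed matrix is the identity. Thus the worst-case efficiency for the mean is zero. No equivariance is assumed.

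**Remark 6.1.** Exactness is essential here, since the asymptotic identity $\Psi=\Omega$ is much easier to obtain. Take a smooth loss with $E_\theta\nabla\ell=0$ and $\Psi-\Omega$ smooth and positive definite. Nash's embedding theorem [21] gives a smooth map $F:\Theta\to\mathbb R^N$ with $DF^TDF=\Psi-\Omega$. Add $\sqrt N\,\xi^TF(\theta)$ to the loss, where $\xi$ is independent and uniform on the unit sphere. This preserves $\Psi$, raises $\Omega$ to $\Psi$, and increases $|\Psi^{-1/2}\nabla\ell|$ by at most $\sqrt N$.

## 7 Conclusions

For real-valued INH data, a robust additive rule can be a true posterior under the original model. In normal regression with unknown variance, this is compatible with exact confidence statements, nearly full efficiency, first-order optimal influence and a breakdown point near one half. For normal vectors with unknown covariance, exact calibration and uniformly bounded influence cannot be combined with positive worst-case efficiency.

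The covariates have been treated as fixed and correct, and the constants have not been optimized. The loss (3) is a limit of wrapped convolution likelihoods, and its efficient computation remains to be studied.

## Appendix A. Proof of Theorem 2.1

Let $W=\sum_{l\ge1}2^{-l}N_l$, with the $N_l$ independent and distributed as $w$. Given the moduli, $W_m$ has the law of $mW$. For a code $y$ and one of its moduli $m$, define the periodic measure
$$\nu_y^m(A)=E\,\#\{j\in\mathbb Z:\ y^{(m)}-mW+jm\in A\}.$$

**Doubling.** We first prove (2) for $\nu_y^m$. Choose $s\in\mathcal M\cap(r/2,r]$ and let $\lambda_s$ be the law of $sN_1$. If $s<m$, then $\lambda_s$ is a convolution factor of the law of $-mW$. If $s\ge m$, then $s$ is a multiple of $m$, so $\nu_y^m*\lambda_s=\nu_y^m$. In both cases $\nu_y^m=\nu'*\lambda_s$ for some positive measure $\nu'$. It therefore suffices to prove (2) for $\lambda_s$ and every $\mu$.

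Let $j_0s$ be a lattice point nearest to $\mu$. It lies in $B(\mu,r)$. Every $js\in B(\mu,R)$ satisfies $|j-j_0|\le J:=3R/r$.

- If $|j_0|\le2J$, then $w(j_0)\ge\delta(2J)^{-2-\eta}$, while the total mass of $\lambda_s$ is one.
- If $|j_0|>2J$, then $w(j)\le8w(j_0)$ for each of the at most $3J$ relevant values of $j$.

In both cases (2) follows.

**Passage to the limit.** Let $\mathcal Y$ be the set of codes for which suitable positive multiples of $\nu_y^m$ converge vaguely, as $m\to\infty$, to a nonzero Radon measure $\nu_y$. Inequality (2) passes to the limit with an open interval on the left. Letting its radius decrease to $R$ proves (c).

The limit thus has full support and polynomial growth. It is unique up to a factor, which we fix by $\int\phi\,d\nu_y=1$. For $g(x)=a+bx$, the measure $\nu_{gy}^{bm}$ is the image of $\nu_y^m$ under $g$. This proves the invariance statements in (a).

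**The likelihood.** Let $X\sim N(0,1)$. A change of variables shows that, given $\mathcal M$, the joint law of $(X,Y^{(m)})$ is $\phi(x)\,\nu_y^m(dx)\,dy^{(m)}$. Hence the conditional law of $X$ given $(\mathcal M,Y^{(m)})$ is proportional to $\phi\,d\nu_Y^m$.

Since $Y^{(2m)}$ determines $Y^{(m)}$, the conditioning $\sigma$-fields increase to $\sigma(Y)$. By martingale convergence, these conditional laws converge weakly, almost surely, to the law of $X$ given $Y$. Dividing by $\phi$ shows that $Y\in\mathcal Y$ almost surely and that this law is $\phi\,d\nu_Y$.

By translation invariance, membership of $\mathcal Y$ depends only on the noise. This completes (a). Finally, if $X$ has density $f$, the joint law of $(X,Y)$ is multiplied by $f(x)/\phi(x)$. It becomes $f(x)\nu_y(dx)\Lambda(dy)$, which proves (b). □

We record two consequences of (2). Put $v=(x-\mu)/\sigma$ and sum over the shells $2^l<|v|\le2^{l+1}$. For $0<t\le1$,
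$$\int(1+|v|)^{-3}d\nu_y\le C\delta^{-1}\nu_y(B(\mu,\sigma)),\qquad\int e^{-tv^2/2}d\nu_y\le C\delta^{-1}t^{-3/2}\nu_y(B(\mu,\sigma)).\tag{4}$$
Under (A1)–(A2), $|\nabla f_{i,\theta}(x)|$ is bounded by a multiple of $(1+|x|)^{-3}$, locally uniformly in $\theta$. By (4) we may differentiate (3) under the integral:
$$-\nabla\ell_i(y,\theta)=E_\theta[\nabla\log f_{i,\theta}(X_i)\mid Y_i=y].\tag{5}$$

## Appendix B. Proof of Theorem 3.1

By equivariance, we may encode the standardized variable $V$. By (5), the information lost in a direction with score $u$ is $E\operatorname{Var}(u(V)\mid Y)$. This is at most the mean squared error of any predictor of $u(V)$ from $Y$.

For $T\ge1$, let $m$ be the modulus in $[4T,8T)$. Let $\hat V$ be the representative of $Y^{(m)}$ in $[-m/2,m/2)$. Then $\hat V=V+W_m$ whenever $|V|\le T$ and $|W_m|<T$. Since $E|N_1|^{1/2}\le C\delta$, subadditivity of the square root gives
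$$E|W_m|^{1/2}\le C\delta\sqrt T.\tag{6}$$

**(a)** Take $h^TI_ih=1$, and let $u_b$ be $u$ clipped to $[-b,b]$. By (A2),
$$E(u-u_b)^2\le E|u|^3/b\le K/b .$$
For $0<t<1$, (A2) and (6) also give
$$E\big(u_b(V)-u_b(\hat V)\big)^2\le4b^2\Big(KT^{-2}+C\delta\sqrt{T/t}\Big)+K^2e^{2K(T+1)}t^2 .$$
Choose in turn $b$ large, $T$ large, $t$ small and $\delta$ small. The mean squared error of $u_b(\hat V)$ is then at most $\gamma$, and all the choices depend only on $K$ and $\gamma$.

**(b)** Take $T=2\sqrt{\log(1/\delta)}$. On $\{|V|\le T\}$ we have $|\hat V-V|\le5\min(|W_m|,T)$ and $|\hat V+V|\le5T$. By (6),
$$E\min(W_m^2,T^2)\le T^{3/2}E|W_m|^{1/2}\le C\delta T^2 .$$
Always $|\hat V|\le4T$, and $E[(V^4+T^4)1_{\{|V|>T\}}]\le CT^4\delta^2$. Thus $\hat V$ and $\hat V^2$ predict $V$ and $V^2$ with mean squared error at most $C\delta T^4$. This is the bound on $e_j$.

Changing the signs of $V$ and of all the $N_s$ preserves their law and negates the code. So $E[u_1\mid Y]$ is odd and $E[u_2\mid Y]$ is even, and the two are uncorrelated. This gives the form of $\mathcal J_n$. □

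## Appendix C. Proof of Theorem 4.1

**(a)** Let $h^TI_ih\le1$. By (5), $|h^T\nabla\ell_i|\le\int|u|g\,d\nu_y\big/\int g\,d\nu_y$. By (A2) and (4), the numerator is at most $CK\delta^{-1}\nu_y(B(\mu_i,\sigma_i))$. The denominator is at least $K^{-1}\nu_y(B(\mu_i,\sigma_i))$. Homogeneity in $h$ completes the proof.

**(b)** By (4), for every $y$, $\mu$, $\sigma$ and $0<t<1$,
$$E\big[e^{(1-t)V^2/2}\mid Y=y\big]=\frac{\int e^{-tv^2/2}d\nu_y}{\int e^{-v^2/2}d\nu_y}\le C\delta^{-1}t^{-3/2}.\tag{7}$$
Take $t=1/\log(1/\delta)$. Jensen's inequality gives
$$E[V\mid Y=y]^2\le E[V^2\mid Y=y]\le2\log(1/\delta)+3\log\log(1/\delta)+C.\tag{8}$$
By Theorem 3.1(b), $e_j\to1$ and $\log(1/\delta)\le(1+o(1))\log(1/\Delta)$. Both bounds follow.

**(c)** We have $E(\tilde\psi_j-u_j)^2=E\tilde\psi_j^2-1\le\Delta$. If $|\tilde\psi_j|\le\gamma$, it follows that $P(|u_j|>\gamma+1)\le\Delta$. Now use $\log P(|V|>x)\sim-x^2/2$. □

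## Appendix D. Proof of Theorem 5.1

Write $\vartheta=(\mu,\sigma)$, $\vartheta_0=(\mu_0,\sigma_0)$, $\rho=\rho(\vartheta,\vartheta_0)$ and $R=\max(\sigma,\sigma_0,|\mu-\mu_0|)$. The first lemma bounds the evidence that any code can give for a distant parameter. The second shows that a clean code gives almost as much evidence against it.

**Lemma D.1.** *For every $y\in\mathcal Y$, $\ q_\vartheta(y)/q_{\vartheta_0}(y)\le C\delta^{-2}e^{(1+\eta)\rho}$.*

*Proof.* Use (4), the inclusion $B(\mu,\sigma)\subseteq B(\mu_0,2R)$, and (2):
$$q_\vartheta\le\frac{C}{\delta\sigma}\nu_y(B(\mu_0,2R))\le\frac{C}{\delta^2\sigma}\Big(\frac R{\sigma_0}\Big)^{2+\eta}\nu_y(B(\mu_0,\sigma_0)).$$
Now $\nu_y(B(\mu_0,\sigma_0))\le\sigma_0q_{\vartheta_0}/\phi(1)$ and $R/\sigma_0\le e^\rho$. □

**Lemma D.2.** *The affinity $\mathcal A(\vartheta,\vartheta_0)=\int\sqrt{q_\vartheta q_{\vartheta_0}}\,d\Lambda$ is at most $C\eta^{-1}e^{-(1/2-6\eta)\rho}$.*

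*Proof.* For $0<\tau\le1$, let $H_\tau$ be the density of $(\tau V+W)\bmod1$, where $V\sim N(0,1)$. We first show that
$$\int_0^1\sqrt{H_\tau}\le C\eta^{-1/2}\tau^{1/2-6\eta}.\tag{9}$$

Choose $l\ge0$ with $2^{-l}\le\tau<2^{1-l}$. Write $W=\sum_{j=1}^l2^{-j}N_j+2^{-l}W'$, where $W'$ has the law of $W$. Let $h$ be the density on $\mathbb R$ of $\tau V+2^{-l}W'$. Apply subadditivity of the square root to the mixture over $N_1,\dots,N_l$ and to the wrapping. This gives
$$\int_0^1\sqrt{H_\tau}\le\Big(\sum_j\sqrt{w(j)}\Big)^l\int_{\mathbb R}\sqrt h .$$
Since $\eta\le1/20$, we have $\sum_j\sqrt{w(j)}\le1+2\eta^2(1+2/\eta)\le2^{6\eta}$.

By convexity, $E|W'|^{1+\eta/2}\le E|N_1|^{1+\eta/2}\le1$. The Cauchy–Schwarz inequality with weight $1+|x/\tau|^{1+\eta/2}$ then gives $\int\sqrt h\le C\sqrt{\tau/\eta}$. This proves (9).

By symmetry and equivariance, assume $\vartheta_0=(0,1)$ and $\sigma\ge1$. Then $R=\max(\sigma,|\mu|)$ and $e^{-\rho}=\sigma/R^2$. Keep only the modulus $m\in(R,2R]$ and its residue. Discarding information can only increase the affinity. Also $H_{\tau'}\le2H_\tau$ for $\tau/2\le\tau'\le\tau$. Hence
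$$\mathcal A\le2E_m\int_0^1\sqrt{H_{1/R}(x)\,H_{\sigma/R}(x-\mu/m)}\,dx .$$

If $R=\sigma$, use $H_1\le2$ and (9). If $R=|\mu|$, then $\mu/m$ has a density bounded by $3$ on an interval of length $1/2$. In that case
$$\mathcal A\le6\int_0^1\sqrt{H_{1/R}}\int_0^1\sqrt{H_{\sigma/R}},$$
and (9) again gives the result. □

**Proof of part (b).** For the clean component, Jensen's inequality gives $E_{\vartheta_0}\log(q_\vartheta/q_{\vartheta_0})\le2\log\mathcal A$. For the contaminating component, use Lemma D.1. Together,
$$E_{G_i}[\ell_i(\theta)-\ell_i(\theta_0)]\ge\big[(1-\epsilon)(1-12\eta)-\epsilon(1+\eta)\big]\rho_i(\theta)-C\log(1/\eta).$$
The bracket is at least $1-2\epsilon-12\eta$. At a minimizer, the sum of the left sides is at most zero, which gives the stated bound. If $Z$ has full column rank, the sublevel sets of $\sum_i\rho_i$ are compact. The objective is continuous by (8), so minimizers exist.

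**Proof of part (a).** By equivariance, take $\theta_0=(0,1)$. Put
$$\rho_*(\theta)=\log\big\{\max(1,\sigma,|\beta|)^2/\sigma\big\},\qquad \omega(d\theta)=\sigma^{-p-1}d\beta\,d\sigma .$$
For $t>p$, the integral of $e^{-t\rho_*}$ over $\beta$ is a constant times $\sigma^t\max(1,\sigma)^{p-2t}$. Therefore
$$\int e^{-t\rho_*}d\omega<\infty\quad\text{and}\quad\int e^{-t\rho_*}\frac{d\beta\,d\sigma}{\sigma}<\infty\qquad(t>p).\tag{10}$$

For $0<t\le1$, consider the boxes
$$Q_t(\theta)=\{(\beta',\sigma'):|\beta'-\beta|\le t\sigma,\ |\log(\sigma'/\sigma)|\le t\}.$$
Their $\omega$-measure does not depend on $\theta$. By (5) and (8), $\ell_i(y,\cdot)$ varies by at most $C_\eta(1+|z_i|)t$ on each box, uniformly in $y$. The variation of $\rho_*$ on a box is also bounded uniformly.

By general position, there is $c>0$ such that, for every $\beta$, at most $p-1$ indices have $|z_i^T\beta|<c|\beta|$. So, with constants depending on the design, $\rho_i\ge\rho_*-O(1)$ for all but $p-1$ indices, and $0\le\rho_i\le\rho_*+O(1)$ for all indices.

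Fix a set $O$ of $k$ indices. Let $F(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$ based on the codes outside $O$. Put $a=(1-12\eta)(n-k-p+1)$. Independence and Lemma D.2 give
$$E\sqrt{F(\theta)}\le\text{const}\cdot e^{-a\rho_*(\theta)/2}.$$

By (10), the function $\sqrt F\exp\{(a-2p-1)\rho_*/2\}$ is almost surely $\omega$-integrable. Its logarithm has uniformly bounded variation on the boxes $Q_1(\theta)$. Its value at $\theta$ is thus at most a constant times its integral over $Q_1(\theta)$, so it is almost surely bounded.

By Lemma D.1, the codes in $O$ contribute at most a constant times $e^{(1+\eta)k\rho_*}$, whatever their values. The assumption on $k$ gives
$$a-2p-1-(1+\eta)k\ge(1-12\eta)n-2k-3p\ge p+2 .$$
Hence the full likelihood ratio is at most $D'e^{-(p+2)\rho_*}$, where $D'$ is almost surely finite and does not depend on the replacements.

Since $|\beta|+\sigma+1/\sigma\le3e^{\rho_*}$, (10) shows that the posterior is proper and bounds the numerator of the required expectation. Lemma D.1, with the parameters exchanged, bounds the likelihood ratio below on $Q_1(\theta_0)$, uniformly in all codes. This bounds the denominator below. There are finitely many sets $O$, which completes the proof. □

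## Appendix E. Proofs of Theorems 2.2 and 3.2

**Proof of Theorem 2.2.** Theorem 5.1(a) with $k=0$ gives propriety and a finite posterior mean $\hat\theta$. The rest is the classical right Haar argument [22].

Identify $\Theta$ with the group with product $(b,c)(\beta,\sigma)=(b+c\beta,c\sigma)$. The prior $\pi$ is right invariant, and left multiplication changes it by a constant factor. By Theorem 2.1(a), the posterior and $\hat\theta$ are therefore equivariant.

Under $\theta$, the vector of codes can be written as $Y=\theta Y^0$, with $Y^0$ generated at the identity. Put $\xi=\hat\theta(Y^0)$ and $T=\xi^{-1}Y^0$. Then $Y$ corresponds one-to-one to $(\hat\theta(Y),T)=(\theta\xi,T)$.

By right invariance, the joint measure $\pi(d\theta)P(d\xi,dT)$ becomes $\pi(d\hat\theta)P(d\xi,dT)$ in the variables $(\hat\theta,\xi,T)$. The posterior is thus the law of $\hat\theta\xi^{-1}$, with $\xi$ drawn from its conditional law given $T$.

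For an equivariant set $S$, the event $\theta\in S(Y)$ is the event $\xi^{-1}\in S(T)$. Its posterior probability is $P(\xi^{-1}\in S(T)\mid T)$. If this equals $1-a$, so does its expectation, which is the coverage. □

**Proof of Theorem 3.2.** Take $\theta_0=(0,1)$ and let $F_n$ be the full likelihood ratio. Constants here may depend on $\eta$ and the design bounds.

We first check identifiability. Given the moduli,
$$Ee^{2\pi\mathrm iY^{(m)}/m}=e^{2\pi\mathrm i\mu/m-2\pi^2\sigma^2/m^2}\,Ee^{2\pi\mathrm iW}.$$
The last factor is nonzero because $2\pi E|W|<1$. These values determine $(\mu,\sigma)$. The affinity is continuous, since encoding contracts Hellinger distance, and it is less than one off the diagonal. With Lemma D.2, this gives $\mathcal A\le e^{-c(1+\rho)}$ outside any fixed neighbourhood of $(0,1)$, for some $c>0$.

By the design conditions, for large $n$ and every unit vector $h$, at least $cn$ indices have $|z_i^Th|\ge c$. Hence, for each $0<r<1$,
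$$E\sqrt{F_n(\theta)}\le e^{-c_rn(1+\rho_*(\theta))}\qquad\text{if }|\theta-\theta_0|\ge r/2 .$$
For small $t$, boxes $Q_t(\theta)$ with $|\theta-\theta_0|\ge r$ lie in this region. Therefore
$$\sup_{|\theta-\theta_0|\ge r}\sqrt{F_n}\le\frac{e^{C'nt}}{\omega(Q_t)}\int_{|\theta-\theta_0|\ge r/2}\sqrt{F_n}\,d\omega .$$
Choose $t$ with $C't<c_r/2$. By (10) and Markov's inequality, the supremum is exponentially small with probability tending to one.

By (7), the derivatives of $\ell_i$ up to order three are bounded near $\theta_0$, uniformly in $i$ and $y$. Differentiating $\int q_\vartheta\,d\Lambda=1$ gives $E\nabla\ell_i=0$ and $E\nabla^2\ell_i=J_i$. Put $S_n=-\sum_i\nabla\ell_i(Y_i,\theta_0)$. The Lindeberg theorem gives $\mathcal J_n^{-1/2}S_n\to N(0,I)$. Taylor's formula and the law of large numbers give
$$\log F_n(\theta_0+h)=h^TS_n-\tfrac12h^T\mathcal J_nh+O(n|h|^3)+o_P(n)|h|^2 .$$

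For small fixed $r$ and $|h|\le r$, the remainder is at most $\frac14h^T\mathcal J_nh$ with probability tending to one. Thus the posterior density of $\sqrt n\,h$ has a Gaussian envelope on this region. On bounded sets it is asymptotically the density of $N(\sqrt n\mathcal J_n^{-1}S_n,\,n\mathcal J_n^{-1})$.

The region $|h|>r$ contributes exponentially little, even with the weight $1+\sqrt n|h|$, because the prior has a finite mean. So the difference between the two densities tends to zero in this weighted $L^1$ norm. In particular $\hat\theta_n=\theta_0+\mathcal J_n^{-1}S_n+o_P(n^{-1/2})$, and both claims follow. □

## Appendix F. Proof of Theorem 6.1

It suffices to take $r=2$. For larger $r$, restrict to the submodel in which the other coordinates are independent standard normal variables, and treat them as auxiliary randomization. In this appendix, $C$ may depend on $L$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

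**Step 1: the loss is a likelihood.** Take a prior with positive mass at every point of a countable dense set $\Theta_0$ containing $\theta_0=(0,I)$. Let $Y$ be the reported posterior, and let $\Lambda$ be its law under $\theta_0$. Write the conditional law of $X$ given $Y=y$, under $\theta_0$, as $\phi_I\,d\nu_y$. Under $\theta$, the density of $Y$ with respect to $\Lambda$ is
$$q_\theta(y)=\int\phi_\Sigma(x-\mu)\,\nu_y(dx).$$

Exact calibration and Bayes' formula give $q_\theta(Y)=\exp\{\ell(\theta_0)-\ell(\theta)\}$ for all $\theta\in\Theta_0$, almost surely. Each normal density, with its parameter derivatives, is locally dominated by a multiple of a wider one from $\Theta_0$. So $q_\theta(Y)$ is finite and smooth everywhere, and the identity extends to all $\theta$.

Fix such a $y$, write $\nu=\nu_y$, and put
$$M(\mu,\Sigma)=\int e^{-(x-\mu)^T\Sigma^{-1}(x-\mu)/2}\,\nu(dx).$$
Then $\log M$ is $L$-Lipschitz in $\mu$ for the Mahalanobis norm. Since $M(0,I)=2\pi$, we have $M(\mu,I)\le2\pi e^{L|\mu|}$.

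**Step 2: $\nu$ gives little mass to small balls.** Normalize the integrand of $M$ to a probability measure, and let $V=\Sigma^{-1/2}(x-\mu)$. For a unit vector $b$ and $t>0$,
$$Ee^{tb^TV}=e^{t^2/2}\,\frac{M(\mu+t\Sigma^{1/2}b,\Sigma)}{M(\mu,\Sigma)}\in\big[e^{t^2/2-Lt},\ e^{t^2/2+Lt}\big].$$
At $t=2L+4$, the lower bound is $e^{2t}\ge2e^t$. The Paley–Zygmund inequality, with the upper bound at $2t$, gives
$$P(b^TV\ge1)\ge\kappa,\tag{11}$$
where $\kappa>0$ depends only on $L$.

For orthonormal $a,b$, take $\Sigma=\tau^2aa^T+s^2bb^T$. By (11),
$$s\,\partial_s\log M=E(b^TV)^2\ge\kappa .$$
Integrate over $\tau\le s\le1$, and apply (11) once more at $\Sigma_a=\tau^2aa^T+bb^T$. This gives
$$\kappa\tau^{-\kappa}M(\mu,\tau^2I)\le\kappa M(\mu,\Sigma_a)\le\int_{|x-\mu|\ge1}e^{-(x-\mu)^T\Sigma_a^{-1}(x-\mu)/2}\,\nu(dx).$$

For $a$ uniform on the circle, $c>0$ and $\xi\ne0$, we have
$$E_ae^{-c(a^T\xi)^2}\le\frac{C}{\sqrt c\,|\xi|}.\tag{12}$$
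Since $\Sigma_a^{-1}=I+(\tau^{-2}-1)aa^T$, averaging the preceding inequality over $a$ yields
$$M(\mu,\tau^2I)\le C\tau^{1+\kappa}M(\mu,I)\le C\tau^{1+\kappa}e^{L|\mu|}.\tag{13}$$

**Step 3: most narrow directions carry little information.** Put $k_a=\tau a^T\nabla\phi_{\Sigma_a}$. At $\theta=(\mu,\Sigma_a)$, the assumed gradient bound gives
$$E_\theta(\tau a^T\nabla_\mu\ell)^2\le L\int|(k_a*\nu_y)(\mu)|\,\Lambda(dy).\tag{14}$$

For $j\in\mathbb Z^2$, let $\nu_j$ be the restriction of $\nu$ to $S_j=j+[0,1)^2$. Its mass is at most $eM(j,I)\le Ce^{L|j|}$. Define
$$T_j=E_a\int_{S_0}|k_a*\nu_j|\,d\mu .$$
Since $|k_a|\le C\phi_{2\Sigma_a}$ and $\Sigma_a\preceq I$, a Gaussian tail bound gives
$$T_j\le Ce^{L|j|-|j|^2/8}.\tag{15}$$

For a second bound, (12) gives
$$E_a|\hat k_a(\xi)|^2\le\tau^2|\xi|^2e^{-\tau^2|\xi|^2}E_ae^{-(1-\tau^2)(b^T\xi)^2}\le C\tau e^{-\tau^2|\xi|^2/2}.$$
The Cauchy–Schwarz inequality, Plancherel's theorem and (13) now give
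$$T_j^2\le C\tau\iint\phi_{\tau^2I}(x-x')\,\nu_j(dx)\nu_j(dx')\le\frac C\tau\int M(x,\tau^2I)\,\nu_j(dx)\le C\tau^\kappa e^{2L|j|}.$$

Taking the geometric mean of this bound on $T_j$ and (15), we obtain
$$\sum_jT_j\le C\tau^{\kappa/4}\sum_je^{L|j|-|j|^2/16}\le C\tau^{\kappa/4}$$
for $\Lambda$-almost every $y$. So the left side of (14), averaged over $a$ and over $\mu\in S_0$, is at most $C\tau^{\kappa/4}$. Some pair $(a,\mu)$ therefore satisfies this bound. Since $\Sigma_a^{1/2}a=\tau a$, the theorem follows with $c_L=\kappa/4$. □
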